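# A Short Proof of the Mean Squared Error Expansion for Kernel Smoothing in Nested Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong, Juneja, and Liu (2017) expanded the mean squared error of a uniform-kernel estimator of $\mathrm E[g(\mathrm E[Y|X])]$. We give a shorter proof. One variance inequality, proved by Cauchy–Schwarz and induction, reduces the problem for every $g$ to two moments of the error at a single random point. For smooth $g$, one Taylor formula then yields their theorem under their hypotheses, including the uniform integrability that they assume implicitly. It needs one derivative fewer and gives a smaller constant. The same reduction yields their expansions for the hockey-stick function and, in dimension $d\ge4$, for the indicator function, under explicit density and moment conditions that we use in place of those in their e-companion. For the indicator with $d\le3$, we obtain an additional variance term and show that, under our conditions, it cannot be dropped.

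**Keywords:** nested estimation; kernel estimation; variance inequalities

## 1. Introduction

Nested estimation is the problem of computing

$$\alpha=\mathrm E[g(\mathrm E[Y|X])] \tag{1}$$

by simulation, where $X$ takes values in $\mathbb R^d$ and $Y$ is real. In portfolio risk measurement, $X$ collects the risk factors and $\mathrm E[Y|X]$ is the loss. Smooth functions $g$ give moments of the loss, the hockey-stick function $t^+$ gives its expected excess, and the indicator $1_{\{t\ge0\}}$ gives a tail probability.

With a sampling budget $\Gamma$, two-level simulation has a mean squared error (MSE) of order $\Gamma^{-2/3}$ (Lee 1998, Gordy and Juneja 2010). Smoothing approaches improve on this by sharing samples among scenarios, for instance through regression (Broadie et al. 2015) or kernel ridge regression (Wang et al. 2024). Building on Hong and Juneja (2009), Hong, Juneja, and Liu (2017), henceforth HJL, study local averaging over cubes. Their main result, Theorems 3.1–3.3, expands the MSE for the three types of $g$ and leads to the rate $\Gamma^{-\min(1,4/(d+2))}$.

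The difficulty is that shared samples make the terms of the estimator dependent. For smooth $g$, HJL combine a third-order expansion of the bias, a lemma on convergence of variances, and three covariance estimates. They treat the other two functions in an e-companion. We know of no other proof. This raises two questions:

1. Can the dependence be handled once, for all $g$?
2. What does such an argument give when $g$ is not smooth?

To answer the first question, we prove a finite-sample bound that uses no regularity of $g$. Theorem 3.1 of HJL then follows at full strength from one second-order Taylor formula. The entire proof consists of Sections 2.2, 3.1, 3.2, and A.1. The induction behind the bound is the familiar tensorization argument for the Efron–Stein inequality (Efron and Stein 1981, Steele 1986), and the bound is a relative of the variance drop lemma (Artstein et al. 2004, Madiman and Barron 2007). We use none of these results.

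To answer the second question, we combine the bound with the density expansion of Gordy and Juneja (2010). This part has two limitations. First, HJL state the additional conditions for their Theorems 3.2 and 3.3 only in the e-companion, which was not available to us. We state our own and do not claim that the two sets coincide. Second, we recover their indicator formula for $d\ge4$ only. For $d\le3$, it fails in a Gaussian model that satisfies our conditions and those printed in their article, and we prove a corrected formula. This failure is in line with the slower-than-parametric rates known for integrals over level sets (Chen and Gao 2025).

Section 2 introduces the estimator and the assumptions. Section 3 derives the expansions, and Section 4 concludes. Supporting proofs are in the appendix.

## 2. A Kernel Approach

### 2.1. Background

Let $m(x)=\mathrm E[Y|X=x]$, let $X$ have density $f$, and let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$. Write $H(x)$ for the closed cube of side $h$ centered at $x$. The Nadaraya–Watson estimator $\tilde m_n(x)$ with the uniform kernel is the average of those $Y_i$ for which $X_i\in H(x)$. We set it to zero if there are none. Put

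$$\varepsilon=(nh^d)^{-1/2},\qquad r=h^2+\varepsilon^2,$$

and assume throughout that $h\to0$ and $\varepsilon\to0$ as $n\to\infty$.

The bias $B_n(x)$ and variance $V_n(x)$ of $\tilde m_n(x)$ have the classical expansions

$$B_n(x)=B(x)h^2+o(r),\qquad V_n(x)=V(x)\varepsilon^2+o(\varepsilon^2). \tag{2}$$

These are hypotheses of the theorems of HJL, who require the smaller remainder $o(h^2)$ in the first. For completeness, Section A.4 derives (2) from local smoothness.

### 2.2. A Kernel Estimator

Let $X_{0,1},\dots,X_{0,n}$ be further independent copies of $X$. The estimator of $\alpha$ is

$$\bar M_n=\frac1n\sum_{k=1}^n g(\tilde m_n(X_{0,k})).$$

From now on, $X$ is independent of the $\sigma$-algebra $\mathcal F$ generated by the $(X_i,Y_i)$. Define

$$U=m(X),\qquad \Delta=\tilde m_n(X)-U,\qquad Z_n=\Delta/\varepsilon,\qquad D=g(U+\Delta)-g(U),$$

and write $\|\cdot\|_p$ for the $L^p$ norm. Conditions involving $n$ need hold only for large $n$.

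**Assumption 1.** *The density satisfies $f\le C_1$, the expansions (2) hold for $f$-almost every $x$, and $\sup_n\mathrm E[Z_n^4]<\infty$.*

**Assumption 2.** *The variable $g'(U)B(X)$ is integrable, and the sequence $g'(U)B_n(X)/r$ is uniformly integrable.*

Assumption 2 spells out the convention in Endnote 3 of HJL. Both assumptions allow us to integrate (2) by Vitali's convergence theorem, as follows.

Since $\mathrm E[\Delta^2|X]=V_n(X)+B_n^2(X)$, the ratio $(\mathrm E[\Delta^2|X]-\varepsilon^2V(X))/r$ tends to zero almost surely. Its absolute value is at most $\mathrm E[Z_n^2|X]+V(X)$. The first term is bounded in $L^2$, and the second is integrable by Fatou's lemma. Hence Assumption 1 gives

$$\big\|\mathrm E[\Delta^2|X]-\varepsilon^2V(X)\big\|_1=o(r). \tag{3}$$

Since $\mathrm E[\Delta|X]=B_n(X)$, Assumptions 1 and 2 give, whenever $g'(U)\in L^2$,

$$\mathrm E[g'(U)\Delta]=\mathrm E[g'(U)B(X)]h^2+o(r). \tag{4}$$

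## 3. Asymptotic Properties

### 3.1. Analysis for a General Function

Let $\xi(x)$ be a jointly measurable function of $x$ and the observations $(X_i,Y_i)$. Call it *local* if $\xi(x)$ is unchanged whenever an observation with $X_i\notin H(x)$ is replaced by another such observation. The following lemma, proved in Section A.1, shows that averaging a local function over $x$ shrinks its variance by roughly the probability of one cube.

**Lemma 3.1.** *Suppose that $\Pr\{X\in H(x)\}\le\rho<1$ for all $x$. If $\xi$ is local and $\int\mathrm E[\xi^2(x)]f(x)\,dx<\infty$, then*

$$\mathrm{Var}\Big(\int\xi(x)f(x)\,dx\Big)\le\frac{\rho}{1-\rho}\int\mathrm{Var}[\xi(x)]f(x)\,dx. \tag{5}$$

Suppose that $g(U),D\in L^2$. The bias of $\bar M_n$ is $\mathrm E[D]$. Given $\mathcal F$, the estimator is an average of $n$ independent and identically distributed terms, so

$$\mathrm{Var}(\bar M_n)=\frac{s_n^2}{n}+\kappa_n,\qquad s_n^2=\mathrm E[\mathrm{Var}(g(U)+D\,|\,\mathcal F)],\qquad \kappa_n=\mathrm{Var}(\mathrm E[D|\mathcal F]).$$

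The map $T\mapsto\|T-\mathrm E[T|\mathcal F]\|_2$ is a seminorm bounded by $\|T\|_2$. Thus $s_n$ is within $\|D\|_2$ of the standard deviation of $g(U)$. Moreover, $\mathrm E[D|\mathcal F]=\int\xi f$ for the local function $\xi(x)=g(\tilde m_n(x))-g(m(x))$, and $\int\mathrm{Var}[\xi]f\le\mathrm E[D^2]$. Taking $\rho=C_1h^d$ in Lemma 3.1 proves the following.

**Proposition 3.1.** *Suppose that $f\le C_1$, $C_1h^d<1$, and $g(U),D\in L^2$. Let $s=\sqrt{\mathrm{Var}[g(U)]}$. Then*

$$\mathrm{MSE}(\bar M_n)=(\mathrm E[D])^2+\frac{s_n^2}{n}+\kappa_n,\qquad |s_n-s|\le\|D\|_2,\qquad 0\le\kappa_n\le\frac{C_1h^d}{1-C_1h^d}\,\mathrm E[D^2]. \tag{6}$$

Only two moments of $D$ remain to be estimated. In particular, suppose that $\|D\|_2\le\varepsilon(a_n+o(1))$ for a bounded sequence $a_n$. Because $h^d\varepsilon^2=1/n$, setting $c_n=\min(n\kappa_n,C_1a_n^2)$ gives

$$\mathrm{MSE}(\bar M_n)=(\mathrm E[D])^2+\frac{s^2+c_n+o(1)}{n},\qquad 0\le c_n\le C_1a_n^2. \tag{7}$$

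**Remark 1.** Lemma 3.1 also closes a gap. The proof of inequality (16) in HJL treats $\tilde m_n(x_1)$ and $\tilde m_n(x_2)$ as independent when $x_2\notin H(x_1)$. However, the two cubes may still overlap, and even disjoint cubes compete for the same $n$ observations. The lemma establishes that inequality up to the factor $(1-C_1h^d)^{-1}$.

### 3.2. Analysis for a Smooth Function

Suppose that Assumptions 1 and 2 hold, $g''$ is continuous with $|g''|\le C_2$, $g(U)\in L^2$, and $g'(U)\in L^4$. By Taylor's formula,

$$D=g'(U)\Delta+\tfrac12G_n\Delta^2,\qquad G_n=2\int_0^1(1-t)g''(U+t\Delta)\,dt.$$

We have $|G_n|\le C_2$ and $\Delta\to0$ in probability, so $G_n\to g''(U)$ in $L^2$. Replacing $G_n$ by $g''(U)$ therefore changes $\mathrm E[D]$ by at most $\varepsilon^2\|G_n-g''(U)\|_2\|Z_n\|_4^2=o(r)$. By (3) and (4),

$$\mathrm E[D]=\mathrm E[g'(U)B(X)]h^2+\tfrac12\mathrm E[g''(U)V(X)]\varepsilon^2+o(r).$$

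The same formula and the Cauchy–Schwarz inequality give

$$\|D\|_2\le\varepsilon\|g'(U)\|_4\|Z_n\|_4+\tfrac12C_2\varepsilon^2\|Z_n\|_4^2.$$

Substituting these two estimates into (7) proves the main theorem.

**Theorem 3.1.** *Suppose that Assumptions 1 and 2 hold, $g$ has a bounded continuous second derivative, $g(U)\in L^2$, and $g'(U)\in L^4$. Then*

$$\mathrm{MSE}(\bar M_n)=\Big(\mathrm E[g'(U)B(X)]h^2+\frac{\mathrm E[g''(U)V(X)]}{2nh^d}\Big)^2+\frac{\mathrm{Var}[g(U)]+c_n}{n}+o\Big(r^2+\frac1n\Big),$$

*where $0\le c_n\le C_1\sqrt{\mathrm E[g'(U)^4]\,\mathrm E[Z_n^4]}$.*

This contains Theorem 3.1 of HJL. The only hypothesis that they do not list is $g(U)\in L^2$, which follows from their growth and moment conditions by Fatou's lemma. We need no third derivative, and our bound on $c_n$ is less than half of theirs.

### 3.3. Analysis for Hockey-Stick and Indicator Functions

We treat both functions together by writing $g(t)=t^k1_{\{t\ge0\}}$ and $g'(t)=k1_{\{t\ge0\}}$, with $k=1$ for the hockey-stick function and $k=0$ for the indicator. Smoothness must now come from the distribution.

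**Assumption 3.** *There are $\delta>0$ and events $A_n$ with $\Pr(A_n^c)=o(r)$ such that, for $|u|\le\delta$:*

*(a) $\Pr\{A_n,\,U\in du,\,Z_n\in dz\}=q_n(u,z)\,du\,dz$, where $q_n$ is twice differentiable in $u$, $|\partial_u^jq_n(u,z)|\le\bar q_n(z)$ for $j=0,1,2$, and $\sup_n\int(1+|z|^3)\bar q_n(z)\,dz<\infty$.*

*(b) $U$ has a density $f_m$, and $v(u)=f_m(u)\mathrm E[V(X)|U=u]$ is continuously differentiable.*

Part (a) is a local form of the condition of Gordy and Juneja (2010), which remains standard (see, e.g., Liang et al. 2026). The events $A_n$ allow us to discard empty cubes, on which $U+\Delta=0$ and no joint density exists. For the indicator, Assumption 2 is replaced by its analogue on the level set, namely that the bias expansion in (2) can be integrated over $\{U=0\}$:

$$\varepsilon\int zq_n(0,z)\,dz=bh^2+o(r),\qquad b=f_m(0)\mathrm E[B(X)|U=0]. \tag{8}$$

Under Assumptions 1 and 3, consider the remainder

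$$R=D-g'(U)\Delta=(U+\Delta)^k\big(1_{\{U+\Delta\ge0\}}-1_{\{U\ge0\}}\big).$$

It vanishes unless $U$ lies between $-\Delta$ and $0$, and $|R|\le|\Delta|^k$. The event $A_n^c\cup\{|\Delta|>\delta\}$ has probability $o(r)+O(\varepsilon^4)=o(r)$. It therefore contributes $o(r)$ to $\mathrm E|R|$, by Cauchy–Schwarz when $k=1$. Hence, with an oriented inner integral,

$$\mathrm E[R]=\int_{|\varepsilon z|\le\delta}\int_{-\varepsilon z}^0(u+\varepsilon z)^kq_n(u,z)\,du\,dz+o(r). \tag{9}$$

Replace $q_n$ by its Taylor polynomial of degree $1-k$ at $u=0$, and then extend the outer integral to all $z$. Each step costs $O(\varepsilon^3)\int|z|^3\bar q_n(z)\,dz=o(r)$. With $v_n(u)=\int z^2q_n(u,z)\,dz$, we obtain

$$\mathrm E[R]=\begin{cases}\frac12\varepsilon^2v_n(0)+o(r),&k=1,\\[2pt] \varepsilon\int zq_n(0,z)\,dz-\frac12\varepsilon^2v_n'(0)+o(r),&k=0.\end{cases} \tag{10}$$

Section A.2 shows that $v_n$ may be replaced by $v$ in (10). Together with (4) or (8), this determines $\mathrm E[D]$.

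For the second moment, when $k=1$ we have $\|D\|_2\le\varepsilon\|Z_n\|_2$, so (7) applies. When $k=0$, the argument for (9) gives

$$\mathrm E[D^2]=\mathrm E|R|\le\varepsilon\int|z|\bar q_n(z)\,dz+o(r).$$

By (6), it follows that $s_n\to s$ and $\kappa_n=O(h^d\varepsilon)+o(h^dr)$. Since $h^d\varepsilon=\sqrt{h^d/n}$ and $h^dr=(1+nh^{d+2})/n$, we have proved the next two theorems.

**Theorem 3.2.** *Let $g(t)=t^+$. Suppose that Assumptions 1–3 hold and $U^+\in L^2$. Then*

$$\mathrm{MSE}(\bar M_n)=\Big(\mathrm E[B(X)1_{\{U\ge0\}}]h^2+\frac{v(0)}{2nh^d}\Big)^2+\frac{\mathrm{Var}[U^+]+c_n}{n}+o\Big(r^2+\frac1n\Big),$$

*where $0\le c_n\le C_1\mathrm E[Z_n^2]$.*

**Theorem 3.3.** *Let $g(t)=1_{\{t\ge0\}}$. Suppose that Assumptions 1 and 3 and condition (8) hold. Then*

$$\mathrm{MSE}(\bar M_n)=\Big(bh^2-\frac{v'(0)}{2nh^d}\Big)^2+\frac{\mathrm{Var}[1_{\{U\ge0\}}]}{n}+O\Big(\sqrt{\frac{h^d}{n}}\Big)+o\Big(r^2+\frac{1+nh^{d+2}}{n}\Big). \tag{11}$$

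*If $d\ge4$, the $O(\cdot)$ term may be omitted, because $h^d\varepsilon=o(h^4)$.*

Theorem 3.2 has the same conclusion as Theorem 3.2 of HJL. Equation (11) without the $O(\cdot)$ term is the conclusion of their Theorem 3.3.¹

The extra term is needed in low dimensions. Let $X$ be uniform on $(-\frac12,\frac12)^d$, with coordinates $X^1,\dots,X^d$, and let

$$Y=X^1+\sigma(X)\zeta, \tag{12}$$

where $\zeta$ is an independent standard normal variable. Take $\sigma=1$ if $d=1$, and $\sigma(x)=\frac32+x^d$ otherwise. The following result is proved in Section A.3.

**Proposition 3.2.** *In model (12) with $g(t)=1_{\{t\ge0\}}$, for every bandwidth sequence with $h,\varepsilon\to0$ and all large $n$,*

$$\mathrm{Var}(\bar M_n)\ge\frac{1}{36\,n(h+\varepsilon)}.$$

*For $h=n^{-1/(d+2)}$, the hypotheses of Theorem 3.3 hold with $b=v'(0)=0$.*

At this bandwidth, $\varepsilon=h$ and $1/n=h^{d+2}$. Without the extra term, (11) would give an MSE of $O(h^{d+2})+o(h^4)$. The variance, however, is at least $h^{d+1}/72$, which is a contradiction for $d\le3$. The proposition also shows that no admissible bandwidth attains the rate $1/n$ in this model.

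### 3.4. Optimized Mean Squared Error

Let $\Gamma=n$, and suppose that the relevant hypotheses hold at the bandwidths below. For smooth and hockey-stick functions, $h=\Gamma^{-1/(d+2)}$ gives

$$\mathrm{MSE}(\bar M_n)=O\big(\Gamma^{-\min(1,\,4/(d+2))}\big),$$

which is the rate of HJL. Since $\max(h,\varepsilon)\ge\Gamma^{-1/(d+2)}$, no bandwidth covered by these theorems improves the order if $s>0$ and the two bias coefficients are nonzero and of the same sign.

For the indicator, take $h=\Gamma^{-1/(d+2)}$ when $d\ge3$ and $h=\Gamma^{-3/(5d)}$ when $d\le2$. Then (11) gives

$$\mathrm{MSE}(\bar M_n)=O\big(\Gamma^{-\min(4/5,\,4/(d+2))}\big).$$

Thus the practical conclusion of HJL stands: kernel smoothing matches or beats the rate $\Gamma^{-2/3}$ when $d\le4$.

## 4. Conclusions

The dependence in the kernel estimator is controlled by one elementary inequality that does not involve $g$. With it, the smooth case of the HJL theorem follows from a single Taylor formula. Under the stated conditions near the threshold, the two nonsmooth cases follow from a single integral, with an additional variance term for the indicator when $d\le3$.

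## Appendix

### A.1. Proof of Lemma 3.1

Let $n=1$. By locality, $\xi(x)$ equals a constant $c(x)$ on the event $\{X_1\notin H(x)\}$. This event has probability at least $1-\rho$, so $\int c^2f<\infty$. Subtracting $c$ changes neither side of (5). We may therefore assume that $\xi(x)=0$ unless $X_1\in H(x)$, or equivalently, unless $x\in H(X_1)$. Cauchy–Schwarz, applied once in $x$ and once in the observation, gives

$$\Big(\int\xi f\Big)^2\le\rho\int\xi^2f,\qquad (\mathrm E[\xi(x)])^2\le\rho\,\mathrm E[\xi^2(x)].$$

The second inequality says that $\mathrm E[\xi^2(x)]\le\mathrm{Var}[\xi(x)]/(1-\rho)$. Taking expectations in the first proves (5).

For $n>1$, let $\mathcal G$ be generated by the first $n-1$ observations. Given $\mathcal G$, $\xi$ is a local function of one observation, while $\mathrm E[\xi|\mathcal G]$ is a local function of $n-1$ observations. By induction,

$$\begin{aligned}\mathrm{Var}\Big(\int\xi f\Big)&=\mathrm E\Big[\mathrm{Var}\Big(\int\xi f\,\Big|\,\mathcal G\Big)\Big]+\mathrm{Var}\Big(\int\mathrm E[\xi|\mathcal G]f\Big)\\&\le\frac{\rho}{1-\rho}\int\big(\mathrm E[\mathrm{Var}(\xi|\mathcal G)]+\mathrm{Var}(\mathrm E[\xi|\mathcal G])\big)f=\frac{\rho}{1-\rho}\int\mathrm{Var}[\xi]f.\qquad\square\end{aligned}$$

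### A.2. The Constants in Equation (10)

Let $\psi_n=\varepsilon^2(v_n-v)/r$. On $[-\delta,\delta]$, the functions $v_n$ and $v$ are the densities of $\mathrm E[Z_n^2;A_n,U\in du]$ and $\mathrm E[V(X);U\in du]$. By (3) and Cauchy–Schwarz,

$$r\int_{-\delta}^{\delta}|\psi_n|\le\big\|\mathrm E[\Delta^2|X]-\varepsilon^2V(X)\big\|_1+\varepsilon^2\|Z_n\|_4^2\Pr(A_n^c)^{1/2}=o(r).$$

By Assumption 3, the functions $\psi_n$ and $\psi_n'$ are uniformly bounded and equicontinuous. The Arzelà–Ascoli theorem makes $(\psi_n)$ relatively compact in $C^1[-\delta,\delta]$, and the display shows that its only limit point is zero. Hence $\psi_n(0)\to0$ and $\psi_n'(0)\to0$, as required. $\square$

### A.3. Proof of Proposition 3.2

Fix $x$, and let $N$ be the number of $X_i$ in $H(x)$. Given $X_1,\dots,X_n$ with $N\ge1$, the estimate $\tilde m_n(x)$ is normal with mean $x^1+\eta$ and variance $\tau^2$, where $|\eta|\le h/2$ and $0<\tau\le2/\sqrt N$. For $|x^1|\le\frac14$ and $h<\frac12$, the law of $(N,\eta,\tau)$ does not depend on $x^1$ and is invariant under $\eta\mapsto-\eta$.

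*The lower bound.* We use the Cramér–Rao argument. Let $w=h+\varepsilon$ and $S=\sum_i\zeta_i1_{\{|X_i^1|\le2w\}}$, where $\zeta_i$ is the noise in $Y_i$. For large $n$, we have $\mathrm E[S]=0$ and $\mathrm E[S^2]=4nw$.

Given $X_1,\dots,X_n$ with $N\ge1$, the pair $(\tilde m_n(x),S)$ is Gaussian with covariance $\gamma\ge0$, and $\gamma\ge1$ if $|x^1|\le w$. With $\varphi$ the standard normal density,

$$\mathrm E\big[S\,1_{\{\tilde m_n(x)\ge0\}}\,\big|\,X_1,\dots,X_n\big]=\frac{\gamma}{\tau}\,\varphi\Big(\frac{x^1+\eta}{\tau}\Big)\ge0.$$

When $N=0$, the left side is zero. Take expectations and integrate over $x$, keeping only the points with $|x^1|\le w$ and $|x^j|\le(1-h)/2$ for $j\ge2$. The integral over $x^1$ is at least $\Pr\{N\ge1,\,|\eta+\tau\zeta|\le w\}$, with $\zeta$ an independent standard normal variable. Therefore

$$\mathrm E[S\bar M_n]\ge(1-h)^{d-1}\Pr\{2|\zeta|\le\varepsilon\sqrt N\},$$

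where $N$ is binomial with parameters $(n,h^d)$. Since $\varepsilon^2N\to1$ in probability, the right side tends to $\Pr\{|\zeta|\le\frac12\}>\frac13$. Cauchy–Schwarz now gives $\mathrm{Var}(\bar M_n)\ge(1/9)/(4nw)$.

*The hypotheses.* Let $h=\varepsilon=n^{-1/(d+2)}$. Section A.4 gives (2) on the open cube, with $B=0$ and $V=\sigma^2$. Every $H(x)$ with $x$ in that cube has probability at least $(h/2)^d$, so $\Pr\{N=0\}\le\exp(-2^{-d}h^{-2})$. Together with (13) below and the bounds on $\eta$ and $\tau$, this gives $\mathrm E[\Delta^4]=O(\varepsilon^4)$. Thus Assumption 1 holds.

Take $\delta=\frac14$, and let $A_n$ be the event that $H(X)$ contains an observation. Then $q_n(u,z)$ is independent of $u$, is even in $z$, and has a bounded fourth moment. Also, $v$ is constant. Assumption 3 and (8) follow, with $b=v'(0)=0$.² $\square$

### A.4. Proof of Equation (2) under Local Smoothness

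Suppose that $f(x)>0$, that $f$ and $m$ are twice continuously differentiable near $x$, and that $\sigma^2(\cdot)=\mathrm{Var}(Y|X=\cdot)$ is continuous at $x$. Let $p=\Pr\{X\in H(x)\}$, and let $m_h$ and $\sigma_h^2$ be the mean and variance of $Y$ given $X\in H(x)$. Taylor expansion of $f$ and $mf$ gives $p\sim f(x)h^d$, $\sigma_h^2\to\sigma^2(x)$, and $m_h=m(x)+B(x)h^2+o(h^2)$, where³

$$B=\frac{\nabla^2(mf)-m\nabla^2f}{24f}.$$

Given the count $N\ge1$, the estimate $\tilde m_n(x)$ is an average of $N$ independent variables with mean $m_h$ and variance $\sigma_h^2$. With $\pi=\Pr\{N=0\}\le e^{-np}=o(\varepsilon^2)$,

$$B_n(x)=(1-\pi)m_h-m(x),\qquad V_n(x)=\sigma_h^2\,\mathrm E[N^{-1};N\ge1]+\pi(1-\pi)m_h^2.$$

Finally, $N/(np)\to1$ in probability, and

$$\mathrm E[N^{-2};N\ge1]\le6\,\mathrm E\Big[\frac{1}{(N+1)(N+2)}\Big]\le\frac{6}{(np)^2}. \tag{13}$$

Uniform integrability gives $\mathrm E[N^{-1};N\ge1]\sim1/(np)$. This proves (2) with $V=\sigma^2/f$. $\square$

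## Endnotes

¹ HJL write $v'(0)$ as $\int y_1\partial_{y_2}p_2(y_1,0)\,dy_1$, where $p_2$ is the joint density of $(V(X),m(X))$. This is $v(u)=\int y_1p_2(y_1,u)\,dy_1$ differentiated under the integral sign. Our form does not require $p_2$ to exist. Our Theorem 3.3 uses the fourth-moment bound that HJL impose at the start of their Section 3 but do not repeat in that theorem.

² The conditions printed in Theorem 3.3 of HJL also hold. At each point of the open cube, the bias is exponentially small. Their central limit theorem holds because $\eta/\varepsilon\to0$ and $\tau/\varepsilon\to\sigma(x)$ in probability. The density $p_2$ exists for $d\ge2$.

³ The formula for $B$ in HJL has $\int u^Tu\,K(u)\,du=d/12$ where this computation gives $1/12$. Our theorems use $B$ only through (2), so they are unaffected.
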